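\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\defin}[1]{\textbf{#1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title{From Coarse Belief Languages to Generic Harsanyi Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bjorndahl and Halpern obtained the universal type space from the canonical model of a language with all probability thresholds, and asked what other languages would yield. We show that, with finitely many states and agents (at least two of each), the answer is generically all or nothing. For any countable set of Borel belief modalities, there is a set of belief hierarchies, residual in the product topology, on which the language distinguishes either every pair or no pair. We give an exact criterion for each case. For a countable set of semialgebraic modalities that distinguishes some two types, either the modalities depend only on which events are null, or a residual part of the canonical model is a type space in which each description is satisfied by exactly one hierarchy. Finally, the single operator ``with probability at least $\theta$'', for any fixed $0<\theta<1$, identifies each member of a residual set of hierarchies among all hierarchies. This set contains an extension of every finite-order belief, and it has probability one under a residual set of common priors in the weak topology.
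\end{abstract}

\section{Introduction}

A type, in the sense of Harsanyi \cite{Har}, encodes an infinite hierarchy of probabilistic beliefs. It can also be presented linguistically, by listing the formulas that it satisfies. If the language has an operator $B_i^\theta$ (``agent $i$ assigns probability at least $\theta$ to'') for a dense set of thresholds $\theta$, the two presentations carry the same information \cite{Aum,HS,Mei}. Bjorndahl and Halpern \cite{BH} made the language a parameter of this correspondence. They showed that the canonical model of the full language translates into the universal type space of Mertens and Zamir \cite{MZ}, and proposed that other languages should give rise to a landscape of universal type spaces. Their translation needs each description to fix a single probability measure, which they derive from the density of the thresholds. They left the treatment of other languages open.

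One would expect this landscape to be varied. An agent who can say only ``more likely than not'' has no direct way to separate a probability of $0.6$ from one of $0.9$. Moreover, for a single agent, the languages of comparative probability, independence and confirmation differ in which measures they distinguish \cite{IIMM}.

We show that a second agent generically removes almost all of this variety. We work with finitely many states and agents, at least two of each. A \emph{modality} is any Borel condition on an agent's joint probabilities for finitely many formulas. A language is generated by countably many modalities, which are available to all agents and can be freely nested and combined by Boolean connectives. ``Generic'' refers to Baire category, and it can be understood either in the universal type space or in the canonical model. We classify languages in both senses.

In the universal type space, with its product topology, we prove a zero--one law (Theorem~\ref{thm:uni}). Every language has a residual set of hierarchies on which it distinguishes either all pairs or none. The first case occurs exactly when some modality and its negation are both nonmeager on a face of the probability simplex that has no more vertices than there are states.

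In the canonical model, with the topology generated by the formulas, we treat semialgebraic modalities, that is, those defined by polynomial inequalities (Theorem~\ref{thm:can}). Suppose the language can distinguish some two types. Then either its modalities depend only on which events are null, or a generic maximal finitely satisfiable set of formulas about an agent is satisfied by exactly one hierarchy. In the second case these sets themselves form a type space. So the correspondence between descriptions and types survives, generically, in a language that can assert only independence, or only that a probability is exactly $1/2$.

For a single threshold operator $B^\theta$ with $0<\theta<1$, the $p$-belief operator of Monderer and Samet \cite{MS}, we obtain more. There is an explicit residual set of hierarchies each of which is identified among \emph{all} hierarchies, to any desired accuracy, by one formula. Every finite-order belief extends to a member of this set (Theorem~\ref{thm:one}). The set also has probability one under a generic common prior (Theorem~\ref{thm:pri}). This needs a separate argument, since a residual set of hierarchies can be null under every common prior \cite{EP}. The restriction to generic types is necessary: no finite set of modalities determines every hierarchy (Section~\ref{sec:exa}).

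The reason for the collapse is that one agent's assertions are events about which the others have beliefs. These events give the others more to assert, and the process repeats. We show that once it starts it cannot stop, and that it generically divides each agent's belief into events of arbitrarily small probability. Small events then serve as weights against which every other event can be measured.

The closest earlier work is that of Di Tillio \cite{DT}, who showed that, under Savage's axioms, a hierarchy of simple preference relations identifies utilities and beliefs of all orders. The idea that the other players supply Savage's small events is his. In his setting the language is that of preferences over acts, and the existence of small events is among the axioms. Here the modalities are arbitrary, and we determine which of them produce such events generically and which can exploit them.

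Several other ideas have precedents. A single atomless measure is determined by one of its level sets \cite{ALM,Mar} and by its independent pairs \cite{CRV}. Liebrich \cite{Lie} uses Lyapunov convexity to show that wide classes of law-invariant functionals determine their reference measure unless they depend only on essential extrema. These results take an atomless space of events as given; the separation step in Theorem~\ref{thm:uni} is an argument of the same kind. Lemma~\ref{lem:sav} is Savage's passage from comparisons to numbers \cite{Sav}. Baire category has been used to build canonical models when all rational thresholds are available \cite{KLMP}, and the chain in Lemma~\ref{lem:pri} is in the tradition of Rubinstein \cite{Rub} and Lipman \cite{Lip}. Finally, Gossner and Veiel \cite{GV} associate to each finite game a countable quotient of the universal type space. This does not conflict with our zero--one law, because their best-reply operators are applied only to successive rounds of elimination, and not to arbitrary formulas.

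Section~\ref{sec:pre} gives the definitions. Section~\ref{sec:eve} shows how nesting produces small events, and Section~\ref{sec:rec} uses them to recover probabilities. Section~\ref{sec:lan} proves the two classifications. Section~\ref{sec:one} treats a single threshold and common priors, and Section~\ref{sec:con} lists some remaining questions.

\section{Preliminaries}\label{sec:pre}

\subsection{Types and hierarchies}

Fix agents $1,\dots,n$ with $n\ge2$, and a finite set $X$ of states with $|X|\ge2$. We write $\Delta(Z)$ for the probability measures on $Z$, and $f\mu$ for the image of a measure $\mu$ under a map $f$. A subscript $-i$ denotes a product over the agents other than $i$.

A \defin{type space} consists of measurable spaces $T_i$ and measurable maps $\beta_i:T_i\to\Delta(X\times T_{-i})$.\footnote{Omitting $T_i$ from the domain of $i$'s belief is equivalent to requiring, as in \cite{BH}, that she be sure of her own type.} Let $H_i^0$ be a point and $H_i^{k+1}=\Delta(X\times H_{-i}^k)$. We give $X$ the discrete metric, products the maximum metric, and spaces of measures the Kantorovich metric, so each $H_i^k$ is compact with diameter at most $1$. The \defin{$k$th-order belief} $h^k(t_i)\in H_i^k$ of a type is defined recursively: $h^{k+1}(t_i)$ is the image of $\beta_i(t_i)$ under $(x,t_{-i})\mapsto(x,h^k(t_{-i}))$. It determines the lower orders continuously. The \defin{hierarchy} of $t_i$ is $h(t_i)=(h^k(t_i))_k$.

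We use the following standard facts \cite{BD,HS,MZ}. The set $H_i$ of all hierarchies of $i$-types is compact in the product topology. These sets form a type space, the \defin{universal type space}, in which every type is its own hierarchy and the belief map is a homeomorphism from $H_i$ onto $\Delta(Y_i)$, where
\[
Y_i=X\times H_{-i}.
\]
We therefore identify $H_i$ with $\Delta(Y_i)$. In any type space, $h$ is measurable, and $h(t_i)$ is the image of $\beta_i(t_i)$ under $(x,t_{-i})\mapsto(x,h(t_{-i}))$.

A family of Borel sets $G_i\subseteq H_i$ is \defin{belief-closed} if $\mu(X\times G_{-i})=1$ for all $i$ and $\mu\in G_i$. Every family of Borel sets $G_i^0$ contains a largest belief-closed family, its \defin{core}, given by
\begin{equation}\label{eq:core}
G_i=\bigcap_kG_i^k,\qquad G_i^{k+1}=\{\mu\in G_i^k:\mu(X\times G_{-i}^k)=1\}.
\end{equation}

A set is \defin{meager} if it is a countable union of nowhere dense sets, and \defin{residual} if its complement is meager. We use three facts about Polish spaces \cite[Section 8]{Kec}. Every Borel set differs from an open set by a meager set. A finite product of Borel sets is nonmeager iff all its factors are. Under a continuous open surjection, a Borel set is meager iff its preimage is.

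\subsection{Languages}

An $r$-ary \defin{modality} is a Borel set $A\subseteq\Delta(W_A)$, where $W_A=\{0,1\}^r$. A \defin{vocabulary} $\V$ is a nonempty countable set of modalities. It generates the language
\[
\phi::=x\mid\lnot\phi\mid\phi\land\phi\mid A_i(\phi_1,\dots,\phi_r)\qquad(x\in X,\ A\in\V,\ 1\le i\le n).
\]
The proposition $x$ says that the state is $x$. The formula $A_i(\phi_1,\dots,\phi_r)$ holds for a type $t_i$ if the joint distribution of the truth values of $\phi_1,\dots,\phi_r$ under $\beta_i(t_i)$, with $t_i$ held fixed, lies in $A$. For example, the threshold operator is $B^\theta=\{p\in\Delta(\{0,1\}):p(1)\ge\theta\}$. A vocabulary is \defin{semialgebraic} if each of its members is defined by a finite Boolean combination of polynomial inequalities with real coefficients. This covers the linear and polynomial probability formulas of \cite{FHM}.

For nonempty $W\subseteq W_A$, the \defin{face} $F_W$ is the set of distributions with support exactly $W$. Its \defin{size} is $|W|$. We call $A$ \emph{constant} on a set if it contains that set or misses it. A vocabulary is \defin{qualitative} if each of its modalities is constant on each face. Such modalities depend only on which Boolean combinations of their arguments are null, so they are definable from $B^1$. A modality $A$ \defin{cuts} $F_W$ if both $F_W\cap A$ and $F_W\setminus A$ are nonmeager in $F_W$.

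It is convenient to replace formulas by the sets they define. For a Borel map $c$ from $Y_i$ to a finite set $L$ and a Borel set $Q\subseteq\Delta(L)$, write
\[
[Q,c]=\{\mu\in H_i:c\mu\in Q\}.
\]
Let $\A_i^0=\{\emptyset,H_i\}$. Let $\B_i^k$ be the algebra on $Y_i$ generated by the rectangles $\{x\}\times\prod_{j\ne i}E_j$ with $E_j\in\A_j^k$. Let $\A_i^{k+1}$ be the algebra generated by the \defin{tests} $[A,f]$, where $A\in\V$ and $f:Y_i\to W_A$ is $\B_i^k$-measurable. These algebras increase with $k$, and their unions $\A_i$ and $\B_i$ are countable algebras of Borel sets.

An \defin{$i$-formula} is a Boolean combination of formulas $A_i(\cdots)$. By induction on depth, $\A_i$ consists exactly of the sets defined by $i$-formulas. The only point to check is that $i$-formulas occurring as Boolean components of the arguments of $A_i$ can be removed by splitting into cases on their truth values. We call $\V$ \defin{silent} if $\A_i=\{\emptyset,H_i\}$, that is, if no formula distinguishes two $i$-types.

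\subsection{Descriptions}

Let $S_i$ be the Stone space of $\A_i$. Its points are the ultrafilters of $\A_i$, or equivalently the maximal finitely satisfiable sets of $i$-formulas. It is compact and metrizable. We identify $\A_i$ and $\B_i$ with the algebras of clopen subsets of $S_i$ and $X\times S_{-i}$. The \defin{description} of $\mu\in H_i$, and of every type with that hierarchy, is
\[
d(\mu)=\{E\in\A_i:\mu\in E\}\in S_i.
\]
The map $d$ is Borel. Its image is dense and consists of the satisfiable points, from which the canonical model of \cite{BH} is built. We write $\bar\mu$ for the image of $\mu$ under $(x,t_{-i})\mapsto(x,d(t_{-i}))$.

A hierarchy $\mu$ is \defin{determined} if no other hierarchy has the same description. It is \defin{identified} if every neighborhood of $\mu$ contains a member of $d(\mu)$. Identification implies determination, and it adds that any desired accuracy is achieved by a single formula. Both notions compare $\mu$ with all types in all type spaces. In particular, a type space that is universal with respect to the language, in the sense of \cite{BH}, must realize every determined hierarchy.

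\section{Events Supplied by Other Agents}\label{sec:eve}

We begin with the way in which category passes from $Y_i$ to beliefs about $Y_i$.

\begin{lemma}\label{lem:cat}
(a) If $N\subseteq Y_i$ is a meager Borel set, then $\mu(N)=0$ for a residual set of $\mu\in H_i$. Consequently, the core of a family of residual Borel sets consists of residual sets.

(b) Let $c:Y_i\to L$ be a Borel map into a finite set, and let $L'$ be the set of values with nonmeager fibers. For Borel $Q\subseteq\Delta(L)$, the set $[Q,c]$ is meager iff $Q\cap\Delta(L')$ is meager in $\Delta(L')$.
\end{lemma}

\begin{proof}
(a) It suffices to treat closed nowhere dense $N$. The set $\{\mu:\mu(N)<\eps\}$ is open. It is dense because it contains all finitely supported measures on $Y_i\setminus N$. The second claim follows from (\ref{eq:core}).

(b) For $l\in L'$, choose an open set $O_l$ that differs from $c^{-1}(l)$ by a meager set. These sets are nonempty and disjoint, and their union is dense. The measures $\mu$ with $\mu(O_l)>0$ for all $l$ and $\sum_l\mu(O_l)=1$ form a dense $G_\delta$. On this set, $\gamma(\mu)=(\mu(O_l))_l$ is continuous, since its coordinates are lower semicontinuous with constant sum. Through each $\mu$ it has the continuous section $q\mapsto\sum_lq_l\,\mu(\cdot\mid O_l)$, so it is an open map onto the interior of $\Delta(L')$. By (a), $c\mu=\gamma(\mu)$ on a residual set, and the claim follows.
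\end{proof}

The next two lemmas are needed in two settings, which we treat together.
\begin{itemize}
\item[(E)] $\V$ is not silent, and \defin{negligible} means empty. Some $A\in\V$ is then nonconstant on the distributions whose support has at most $|X|$ points, since otherwise $\A_i^1$, and inductively every $\A_i^k$, would be trivial. Fix such an $A$ and put $W=W_A$.
\item[(M)] Some $A\in\V$ cuts a face $F_W$ of size at most $|X|$, and \defin{negligible} means meager. Fix an open $U\subseteq F_W$ that differs from $A\cap F_W$ by a meager subset of $F_W$, and put $V=F_W\setminus\overline U$. Both sets are nonempty and their union is dense. Since $F_W$ is connected, there is a point $z\in F_W\cap\overline U\cap\overline V$.
\end{itemize}
In both settings, $A$ divides $\Delta(W)$ into two non-negligible parts. Lemma~\ref{lem:cat}(b) also holds in both, with ``negligible'' for ``meager'', because every finitely supported measure on $Y_i$ is a hierarchy.

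The first step is to show that the supply of events never runs out. If it did, the tests would have to respect too many symmetries.

\begin{lemma}\label{lem:gro}
In either setting, the quotient of $\A_i$ by the negligible sets is infinite.
\end{lemma}

\begin{proof}
Suppose it is finite, with $a$ atoms. By symmetry, $a$ is the same for every agent. We have $a\ge2$: in (E) by definition, and in (M) by applying Lemma~\ref{lem:cat}(b) to a surjection $X\to W$. Taking products of states and atoms gives a $\B_i$-measurable map $c:Y_i\to N$ with non-negligible fibers, where $|N|=|X|a^{n-1}$. Thus $|N|\ge2a$ and $|N|\ge2|X|$.

For $g:N\to W$, put $Q_g=\{q\in\Delta(N):gq\in A\}$, so that $[Q_g,c]=[A,g\circ c]\in\A_i$. By Lemma~\ref{lem:cat}(b), the algebra generated by the sets $Q_g$ has at most $a$ atoms modulo negligible sets. The symmetric group of $N$ permutes these atoms, and the kernel of this action contains every even permutation. Indeed, for $|N|\ge5$ the kernel is a nontrivial normal subgroup, since $a<|N|$, and for $|N|=4$ it has index at most $2$. A noninjective $g$ is unchanged by some transposition. Hence, modulo negligible sets,
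\begin{equation}\label{eq:sym}
Q_{g\circ\sigma}=Q_g\quad\text{for every noninjective $g$ and every permutation $\sigma$.}
\end{equation}

In setting (E), fix $w\in W$ and disjoint sets $N_0,N_1\subseteq N$ of size $|X|$, and let $\sigma$ exchange them. Any $p\in\Delta(W)$ with at most $|X|$ points in its support equals $gq$ for some $q$ supported on $N_0$ and some $g$ that equals $w$ on $N_1$. Then $(g\circ\sigma)q$ is the point mass $\delta_w$. By (\ref{eq:sym}), $p\in A$ iff $\delta_w\in A$. This contradicts the choice of $A$.

In setting (M), identify $W$ with a cyclic group, and $W\times\{0,1\}$ with a subset of $N$. Choose $g$ with $g(w,0)=g(w,1)=w$. Let $\sigma$ send $(w,1)$ to $(w+1,1)$ and fix all other points. Take $p\in U$ and $p'\in V$ so near $z$ that $\|p'-p\|_1\le\min_wp_w$. Since the coordinates of $p'-p$ sum to zero, the equations
\[
q(w-1,1)-q(w,1)=p'_w-p_w\qquad(w\in W)
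\]
have a solution with $0\le q(w,1)\le\|p'-p\|_1$. Put $q(w,0)=p_w-q(w,1)$, and let $q$ vanish elsewhere. Then $q\in\Delta(N)$, $gq=p$ and $(g\circ\sigma)q=p'$. So the open set of all $q$ with $gq\in U$ and $(g\circ\sigma)q\in V$ is nonempty. Both maps are continuous open surjections from the interior of $\Delta(N)$ onto $F_W$. Hence this open set lies in $Q_g\setminus Q_{g\circ\sigma}$ up to a meager set, contradicting (\ref{eq:sym}).
\end{proof}

We next show that new events remain available whatever has been specified so far, even if it was specified in a richer language. Let $\F_i^k$ and $\F_i$ be defined like $\A_i^k$ and $\A_i$, but with \emph{all} modalities allowed. The members of $\F_i^{k+1}$ are thus the sets $[Q,c]$ in which each fiber of $c$ is a finite union of rectangles with sides in the algebras $\F_j^k$.

\begin{lemma}\label{lem:ind}
In either setting, let $E\in\F_i$ be non-negligible.

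(a) For every $m$, some finite partition of $H_i$ into members of $\A_i$ has at least $m$ parts that meet $E$ in non-negligible sets.

(b) For every nonempty finite set $M$, there is a $\B_i$-measurable $f:Y_i\to M$ such that $E\cap[Q,f]$ is non-negligible for every non-negligible Borel $Q\subseteq\Delta(M)$.
\end{lemma}

\begin{proof}
We use the following observation. If $M_1,\dots,M_m$ are finite and the Borel sets $Q_l\subseteq\Delta(M_l)$ are non-negligible, then the distributions on $\prod_lM_l$ with marginals in $Q_1,\dots,Q_m$ form a non-negligible set. In (E), take a product measure. In (M), passing to marginals is a continuous open map from the interior of the simplex onto the product of the interiors.

Lemma~\ref{lem:gro} gives (a) for $\F_i^0$. Assume (a) at level $k$ for all agents, and let $E=[Q_0,c]\in\F_i^{k+1}$. Let $L'$ be the set of values of $c$ with non-negligible fibers. Each such fiber contains a non-negligible rectangle of level $k$. Apply (a) to one side of each of these rectangles and take a common refinement. This gives a finite partition of $Y_i$ in $\B_i$ such that each non-negligible fiber meets at least $|L'||M|$ parts non-negligibly. So we can assign distinct parts to the pairs $(l,w)\in L'\times M$, in such a way that the part assigned to $(l,w)$ meets $c^{-1}(l)$ non-negligibly. Let $f$ equal $w$ on that part, and let it be constant on the unassigned parts. The values of $(c,f)$ with non-negligible fibers are exactly those in $L'\times M$. Now (b) follows from the observation and Lemma~\ref{lem:cat}(b).

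To obtain (a) for $E$, apply (b) with $M=W^m$ and write $f=(f_1,\dots,f_m)$. By the observation, the tests $[A,f_1],\dots,[A,f_m]$ divide $E$ into $2^m$ non-negligible parts.
\end{proof}

A probability on an algebra is \defin{$\eps$-diffuse} if the algebra contains a finite partition into sets of probability less than $\eps$. It is \defin{diffuse} if this holds for all $\eps>0$. For a hierarchy $\mu$, these terms refer to its restriction to $\B_i$. By compactness, $\mu$ is diffuse iff $\bar\mu$ has no atoms.

\begin{proposition}\label{pro:dif}
If some member of $\V$ cuts a face of size at most $|X|$, then the diffuse hierarchies form a residual Borel subset of $H_i$.
\end{proposition}

\begin{proof}
For all $k$ and $\delta>0$, the algebra $\F_i^k$ contains a finite partition on whose parts $h^k$ varies by at most $\delta$. This follows by induction: if $c$ records the state and the parts of such partitions for the other agents, then $\|c\mu-c\nu\|_1\le\delta$ implies that $h^{k+1}(\mu)$ and $h^{k+1}(\nu)$ are within $2\delta$. So $\F_i$ contains finite partitions of arbitrarily small mesh. Every nonempty open set therefore contains a nonmeager $E\in\F_i$.

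Apply Lemma~\ref{lem:ind}(b) to $E$, with $|M|>1/\eps$ and $Q=\{q:\max_wq_w<\eps\}$. It shows that the Borel set of $\eps$-diffuse hierarchies is nonmeager in every nonempty open set, and hence residual. Now intersect over $\eps=1,1/2,1/3,\dots$.
\end{proof}

\section{Recovering Probabilities}\label{sec:rec}

\subsection{From tests to numbers}

Finitely many comparisons of small events fix a probability approximately.

\begin{lemma}\label{lem:sav}
Let $\lambda$ be a diffuse probability on an algebra, let $C$ belong to the algebra, and let $\eta,\eps>0$. There are finitely many pairs $(C_l,C'_l)$ of disjoint members of the algebra, with $\lambda(C_l)<\lambda(C'_l)<\eta$, such that every probability $\nu$ with $\nu(C_l)\le\nu(C'_l)$ for all $l$ satisfies $|\nu(C)-\lambda(C)|<\eps$.
\end{lemma}

\begin{proof}
It suffices to force $\nu(C)<\lambda(C)+\eps$, since the same can then be done for the complement. We may assume $\lambda(C)<1$. Choose positive integers $a,b$ with $\lambda(C)<a/(a+b)<\lambda(C)+\eps$ and $1/b<\eta$. Then
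\[
\frac{\lambda(C)}a<\frac1{a+b}<\frac{1-\lambda(C)}b<\eta.
\]
By diffuseness, we can divide $C$ into $a$ possibly empty pieces of measure below $1/(a+b)$, and its complement into $b$ pieces of measure strictly between $1/(a+b)$ and $\eta$. Pair every piece of $C$ with every piece of the complement. Summing the resulting inequalities gives $b\,\nu(C)\le a(1-\nu(C))$, that is, $\nu(C)\le a/(a+b)$.
\end{proof}

A general modality need not be monotone, and it may hold only on a set of lower dimension. The unknown measure $\nu$ may also encounter a quite different part of the modality than $\lambda$ does. Nevertheless, every semialgebraic modality that is not qualitative can force comparisons. The idea is to work along a line on which its truth value changes as often as possible.

\begin{lemma}\label{lem:sem}
Let $A$ be a semialgebraic modality that is nonconstant on some face $F_W$, and let $(\Omega,\Sigma,\lambda)$ be an atomless probability space. For all $C\in\Sigma$ and $\eps>0$, there are finitely many measurable maps $f:\Omega\to W$ such that every probability $\nu$ on $\Sigma$ satisfying
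\begin{equation}\label{eq:agr}
f\nu\in A\iff f\lambda\in A
\end{equation}
for these maps has $|\nu(C)-\lambda(C)|<\eps$.
\end{lemma}

\begin{proof}
For distinct $a,b\in W$, an \emph{$(a,b)$-segment} is a nonempty subset of $F_W$ obtained by fixing all coordinates other than $a$ and $b$. We parametrize it by the $b$-coordinate, which ranges over an interval $(0,\rho)$. Its \emph{blocks} are the maximal intervals, possibly single points, on which $A$ is constant. The number of blocks is bounded uniformly over all segments, because on any line each polynomial defining $A$ either vanishes identically or has no more roots than its degree. Some segment has at least two blocks, since otherwise $A$ would be locally constant on the connected set $F_W$.

Fix a segment with the largest number of blocks, say $J_0<J_1<\dots<J_K$, together with its $a$, $b$ and $\rho$. Let $\zeta=\sup J_0=\inf J_1$, so that $0<\zeta<\rho$ and $(0,\zeta)\subseteq J_0$. A \emph{background} is a set $R\in\Sigma$ with $\lambda(R)=\rho$, together with a measurable labeling of $\Omega\setminus R$ by $W\setminus\{a,b\}$ whose masses are the fixed coordinates of the segment. (If $|W|=2$, take $R=\Omega$.) Given a background and a measurable $Z\subseteq R$, let $f_Z$ extend the labeling by $b$ on $Z$ and by $a$ on $R\setminus Z$. Then $f_Z\lambda$ is the point with parameter $\lambda(Z)$. Say that a property of $\nu$ can be \emph{forced} if it follows from finitely many instances of (\ref{eq:agr}).

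\emph{Step 1: if $\lambda(N)>0$, then $\nu(N)>0$ can be forced.} Choose $s\in J_0$ and $s'\in J_1$ with $s'-s\le\lambda(N)$. Choose $N'\subseteq N$ of measure $s'-s$, a background with $R\supseteq N'$, and $Z\subseteq R\setminus N'$ of measure $s$. The maps $f_Z$ and $f_{Z\cup N'}$ give different truth values under $\lambda$. They can do so under $\nu$ only if $\nu(N')>0$.

\emph{Step 2: if $N,N'$ are disjoint and $\lambda(N)<\lambda(N')<\eta$, where $\eta=\min(\zeta,\rho-\zeta)/2$, then $\nu(N)<\nu(N')$ can be forced.} Choose $s'\in J_1$ with $s'<\zeta+\lambda(N')-\lambda(N)$. Take a background with $R\supseteq N\cup N'$, and a set $Z\subseteq R\setminus(N\cup N')$ of measure $s'-\lambda(N')>0$. There is room for $Z$ because $s'+\lambda(N)<\rho$. Now $\lambda(Z)$ and $\lambda(Z\cup N)$ lie in $J_0$, while $\lambda(Z\cup N')\in J_1$. So there are two chains of subsets of $R$,
\[
Z\cup N=Z_0\subseteq Z_1\subseteq\dots\subseteq Z_K,
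\qquad
Z=Z'_0\subseteq Z'_1=Z\cup N'\subseteq\dots\subseteq Z'_K,
\]
with $\lambda(Z_l),\lambda(Z'_l)\in J_l$ for every $l$. Impose (\ref{eq:agr}) for all the maps $f_{Z_l}$ and $f_{Z'_l}$. Using Step 1, also force $\nu$ to be positive on $Z$, on $R\setminus Z_K$, on $R\setminus Z'_K$, and on each labeled part of $\Omega\setminus R$.

All the points $f_{Z_l}\nu$ and $f_{Z'_l}\nu$ then lie on one $(a,b)$-segment, which may differ from the one we fixed. Along each chain, their parameters are nondecreasing and their truth values alternate. So each chain visits $K+1$ blocks in increasing order. By maximality, the segment has no other blocks. Hence $\nu(Z_0)$ lies in its first block and $\nu(Z'_1)$ in its second. Thus $\nu(Z\cup N)<\nu(Z\cup N')$, as required.

The lemma follows from Step 2 and Lemma~\ref{lem:sav}.
\end{proof}

\subsection{From numbers to hierarchies}

Call $u\in S_i$ \defin{tight} if, for all $C\in\B_i$ and $\eps>0$, there is an $E\in u$ on which $\nu\mapsto\nu(C)$ varies by less than $\eps$. A tight description fixes the probabilities of the expressible events. Common certainty of tightness fixes everything else.

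\begin{lemma}\label{lem:tig}
If every member of a belief-closed family $(G_i)_i$ has a tight description, then every member is identified.
\end{lemma}

\begin{proof}
We show by induction on $k$, for all agents at once, that if $\mu\in G_i$, $\mu_m\in H_i$ and $d(\mu_m)\to d(\mu)$, then $h^k(\mu_m)\to h^k(\mu)$. Since $\A_i$ is countable, this implies the lemma. The case $k=0$ is trivial.

Assume the claim for $k$. Define $e:Y_i\to(X\times S_{-i})\times H_{-i}^k$ by $e(x,t_{-i})=(x,d(t_{-i}),h^k(t_{-i}))$, and let $\Gamma$ be the closure of its image. Let $Z\subseteq X\times S_{-i}$ be the set over which $\Gamma$ has exactly one point. By compactness, $Z$ is Borel, and that point varies continuously on $Z$. By the induction hypothesis, $Z$ contains $(x,d(t_{-i}))$ whenever $t_{-i}\in G_{-i}$. So $\bar\mu(Z)=1$, and $e\mu$ is the only probability on $\Gamma$ with marginal $\bar\mu$.

Tightness gives $\mu_m(C)\to\mu(C)$ for every $C\in\B_i$, that is, $\bar\mu_m\to\bar\mu$. Every limit point of the measures $e\mu_m$ is therefore a probability on $\Gamma$ with marginal $\bar\mu$. Hence $e\mu_m\to e\mu$. Projecting to $X\times H_{-i}^k$ gives the claim for $k+1$.
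\end{proof}

\section{The Landscape of Languages}\label{sec:lan}

\subsection{The universal type space}

We can now say how much an arbitrary language reveals about a generic hierarchy.

\begin{theorem}\label{thm:uni}
Let $\V$ be any vocabulary.

(a) If some member of $\V$ cuts a face of size at most $|X|$, then there is a belief-closed family of residual Borel sets $G_i\subseteq H_i$ such that distinct members of $G_i$ have distinct descriptions.

(b) Otherwise, all members of some residual subset of $H_i$ have the same description.
\end{theorem}

\begin{proof}
(b) We show by induction that every member of $\A_i^k$ is meager or residual. Suppose this holds at level $k$ for all agents. Then each $\B_i^k$-measurable $f:Y_i\to W_A$ agrees with a function of the state outside a meager set, so it has at most $|X|$ nonmeager fibers. Since $A$ does not cut the corresponding face, Lemma~\ref{lem:cat}(b) shows that $[A,f]$ is meager or residual. Now intersect the countably many residual members of $\A_i$.

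(a) We use the notation of setting (M). Let $G_i^0$ consist of the diffuse hierarchies $\mu$ such that
\begin{itemize}
\item $\mu(C)=0$ for every meager $C\in\B_i$, and
\item $f\mu\in A\iff f\mu\in U$ for every $\B_i$-measurable $f:Y_i\to W$ with $|W|$ nonmeager fibers.
\end{itemize}
By Proposition~\ref{pro:dif} and Lemma~\ref{lem:cat}, these sets are residual and Borel, and so are the sets $G_i$ of their core.

We claim that if $\mu,\nu\in G_i$ differ on some $C\in\B_i$, then they have different descriptions. The function $g=(1_C-\mu(C))/(\nu(C)-\mu(C))$ has mean $0$ under $\mu$ and mean $1$ under $\nu$. Choose $p\in U$ and $p'\in V$ so near $z$ that $p+g(y)(p'-p)\in\Delta(W)$ for all $y$. Take a finite partition in $\B_i$ that refines $\{C,Y_i\setminus C\}$ and whose parts have measure below $\delta$ under both $\mu$ and $\nu$. Label the parts independently at random, each according to the value of $p+g(p'-p)$ on that part. For the resulting map $f:Y_i\to W$, the random vectors $f\mu$ and $f\nu$ have means $p$ and $p'$, and their coordinates have variance at most $\delta$. For small $\delta$, some labeling therefore has $f\mu\in U$ and $f\nu\in V$. All its fibers have positive $\mu$-measure, so they are nonmeager. Hence $f\mu\in A$ and $f\nu\notin A$, which proves the claim.

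It remains to show, by induction on $k$, that on each $G_i$ the description determines $h^k$. Assume this for $k$. For a Borel set $Z\subseteq H_j^k$, the sets $\{t\in G_j:h^k(t)\in Z\}$ and $\{t\in G_j:h^k(t)\notin Z\}$ then have disjoint analytic images under $d$. Disjoint analytic sets are separated by a Borel set \cite[Theorem 14.7]{Kec}. So $h^k$, restricted to $G_j$, is measurable with respect to the trace of $\sigma(\A_j)$. If $\mu,\nu\in G_i$ have the same description, then by the claim they agree on $\sigma(\B_i)$. Both are concentrated on $X\times G_{-i}$, so $h^{k+1}(\mu)=h^{k+1}(\nu)$.
\end{proof}

The proof shows that in case (a) the formulas generate all Borel subsets of $G_i$. Any two vocabularies that fall under (a) therefore generate the same $\sigma$-algebra on a common residual type space.

\subsection{Canonical models}

We turn to the space $S_i$, where the language itself decides what is generic. This is a different question. For example, the condition $\Pr(x)=1/2$ is nowhere dense in $H_i$, but it is open in $S_i$ whenever it is expressible. The main step is to show that any satisfiable formula can be strengthened so as to fix probabilities approximately.

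\begin{lemma}\label{lem:ref}
Suppose $\V$ is semialgebraic and is neither silent nor qualitative. Let $\mu\in E\in\A_i$, let $c:Y_i\to L$ be a $\B_i$-measurable map into a finite set, and let $\eps>0$. There is a nonempty $E'\in\A_i$ with $E'\subseteq E$ such that $\|c\nu-c\mu\|_1<\eps$ for all $\nu\in E'$.
\end{lemma}

\begin{proof}
After refining $c$, we may assume that it is onto and that membership of $\nu$ in $E$ depends only on $c\nu$. Let $\Omega=L\times[0,1]$, and let $\lambda$ be the product of $c\mu$ and Lebesgue measure. Choose $A\in\V$ that is nonconstant on some face. Apply Lemma~\ref{lem:sem} to each set $\{l\}\times[0,1]$, with tolerance $\eps/|L|$. These sets and the resulting maps $f$ generate a finite partition $\Pi$ of $\Omega$ into nonempty cells. We regard each $f$ as a map on $\Pi$.

By Lemma~\ref{lem:ind}(a) in setting (E), every nonempty member of $\B_i$ can be partitioned into any finite number of nonempty members of $\B_i$. So there is a $\B_i$-measurable surjection $\pi:Y_i\to\Pi$ that sends $c^{-1}(l)$ onto the cells inside $\{l\}\times[0,1]$. Let $E'$ be the set of $\nu\in E$ such that $(f\circ\pi)\nu\in A\iff f\lambda\in A$ for each of the maps $f$. Then $E'\in\A_i$. It is nonempty, since it contains every $\nu$ for which $\pi\nu$ agrees with $\lambda$ on $\Pi$. For any $\nu\in E'$, extend $\pi\nu$ to $\Omega$ by placing a point mass in each cell. Lemma~\ref{lem:sem}, applied to this extension, gives $\|c\nu-c\mu\|_1<\eps$.
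\end{proof}

\begin{theorem}\label{thm:can}
Let $\V$ be a semialgebraic vocabulary that is not silent.

(a) If $\V$ is not qualitative, then there are dense $G_\delta$ sets $R_i\subseteq S_i$ and continuous maps $b_i:R_i\to\Delta(X\times R_{-i})$ such that, in the type space $(R_i,b_i)_i$, each type $u$ has description $u$ and its hierarchy is identified. In particular, each $u\in R_i$ is the description of exactly one hierarchy.

(b) If $\V$ is qualitative, then the descriptions of determined hierarchies form a nowhere dense subset of $S_i$.
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lem:ref}, for fixed $C$ and $\eps$, the clopen sets on which $\nu(C)$ varies by less than $\eps$ have dense union. So the tight points form a dense $G_\delta$. For tight $u$ and $C\in\B_i$, let $b_i(u)(C)$ be the unique number that lies in the closure of $\{\nu(C):\nu\in E\}$ for every $E\in u$. This defines a finitely additive probability on the clopen subsets of the compact space $X\times S_{-i}$, and hence a Borel probability. The map $b_i$ is continuous, and $b_i(d(\mu))=\bar\mu$ whenever $d(\mu)$ is tight.

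We establish two further properties for a residual set of $u$. In each case it suffices to find, inside every nonempty $E\in\A_i$, a nonempty $E'\in\A_i$ all of whose tight points have the property.

\emph{First property: for a given test, $fb_i(u)\in A$ iff $[A,f]\in u$.} After shrinking $E$, we may assume that $P=\{f\nu:\nu\in E\}$ is contained in a set $A'$ that is either $A$ or its complement. Both $A'$ and its complement are semialgebraic, and hence $G_\delta$. Since $A'\cap\overline P$ is dense in $\overline P$, the Baire category theorem shows that $\overline P\setminus A'$ is nowhere dense in $\overline P$. So there are $\mu\in E$ and $\eps>0$ such that every point of $\overline P$ within distance $\eps$ of $f\mu$ lies in $A'$. Apply Lemma~\ref{lem:ref} to $\mu$, $f$ and $\eps$. Every tight point $u$ of the resulting $E'$ has $fb_i(u)\in A'$, as required.

\emph{Second property: for a given dense open $O\subseteq X\times S_{-i}$ and $\eps>0$, we have $b_i(u)(O)\ge1-\eps$.} Write $E=[Q,c]$ with $c$ measurable for $\B_i$. Each nonempty fiber of $c$ has a nonempty clopen subset inside $O$. Let $C$ be the union of these subsets. By moving mass within the fibers, we find $\mu\in E$ with $\mu(C)=1$. Now apply Lemma~\ref{lem:ref} to $\mu$, $1_C$ and $\eps$.

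Let $R_i^0$ be a dense $G_\delta$ of tight points that have the first property for every test. By the second property, we can choose dense $G_\delta$ sets $R_i^{k+1}\subseteq R_i^k$ on which $b_i(u)(X\times R_{-i}^k)=1$. Put $R_i=\bigcap_kR_i^k$. Then $(R_i,b_i)_i$ is a type space.

We show by induction on $k$ that $h(u)\in E$ iff $E\in u$, for all $u\in R_i$ and $E\in\A_i^k$. If this holds at level $k$ for all agents, then $fh(u)=fb_i(u)$ for every finite-valued $\B_i^k$-measurable $f$. The first property then gives the claim at level $k+1$. So $u$ has description $u$. Finally, the sets $d^{-1}(R_i)$ are belief-closed, since $\bar\mu=b_i(d(\mu))$ on them. By Lemma~\ref{lem:tig}, their members are identified.

(b) Two measures on $Y_i$ with the same null sets satisfy the same qualitative tests. So a determined hierarchy must be a point mass. It suffices to show that every nonempty $E\in\A_i$ has a nonempty subset in $\A_i$ that contains no point mass. Take a nonconstant $A\in\V$. By Lemma~\ref{lem:ind}(b) in setting (E), for any nonempty $M\subseteq W_A$ there is an $f:Y_i\to M$, measurable for $\B_i$, such that $f\mu$ takes every value in $\Delta(M)$ as $\mu$ ranges over $E$.

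If $A$ is constant on the point masses, take $M=W_A$. Then $E\cap[A,f]$ and $E\setminus[A,f]$ are both nonempty, and one of them contains no point mass. Otherwise, take $M=\{a,b\}$ with $\delta_a\in A$ and $\delta_b\notin A$, and obtain $f'$ from $f$ by exchanging $a$ and $b$. The tests $[A,f]$ and $[A,f']$ disagree at every point mass, but they agree when $f\mu$ is uniform. The subset of $E$ on which they agree is as required.
\end{proof}

In case (a), $b_i(u)$ is the only probability on $X\times S_{-i}$ that gives every test the truth value prescribed by $u$. Indeed, for any $E\in u$ and $C\in\B_i$, such a probability agrees on $C$ with some hierarchy in $E$. This is the uniqueness that Bjorndahl and Halpern derive from dense thresholds \cite[Lemma 6]{BH}.

\subsection{Examples and limits}\label{sec:exa}

Both criteria are easy to check. The following table lists some vocabularies with one modality.

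\begin{center}
\begin{tabular}{lcc}
\toprule
Modality & Separates generic & Generic description\\
 & hierarchies & fixes a hierarchy\\
\midrule
$\Pr(\phi)=1$ & no & no\\
$\Pr(\phi)\ge\theta$, where $0<\theta<1$ & yes & yes\\
$\Pr(\phi)\ge\Pr(\psi)$ & yes & yes\\
$\Pr(\phi)=1/2$ & no & yes\\
$\Pr(\phi\land\psi)=\Pr(\phi)\Pr(\psi)$ & no & yes\\
$\Pr(\phi\land\psi)>\Pr(\phi)\Pr(\psi)$ & iff $|X|\ge4$ & yes\\
\bottomrule
\end{tabular}
\end{center}

The last modality is $p_{11}p_{00}>p_{10}p_{01}$. It is constant on each face of size at most $3$, and it cuts the face of size $4$. It is not silent, as one sees by taking $\phi=\psi=x$. So the language of positive correlation says nothing about a generic hierarchy when there are three states, and separates generic hierarchies when there are four.

Genericity cannot be dropped from either theorem. For $q\in\Delta(X)$, consider the type space in which each agent has one type, with belief $q$. Its descriptions depend only on which of the conditions $fq\in A$ hold, for $A\in\V$ and $f:X\to W_A$. If $\V$ is finite, all but finitely many of these hierarchies are therefore undetermined.

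Nor does Theorem~\ref{thm:can} extend to all Borel modalities. The modality ``$\Pr(\phi)$ is rational'' is neither silent nor qualitative. Any finite set of its tests is unaffected by moving rational amounts of mass between the cells that those tests generate. So every nonempty member of $\A_i$ allows $\Pr(x)$ to be near $0$ and also near $1$, and no hierarchy is identified.

\section{A Single Threshold}\label{sec:one}

In this section $\V=\{B^\theta\}$, with $0<\theta<1$. Identification persists when operators are added, so the results apply to every threshold language of \cite{BH} whose set of thresholds meets $(0,1)$.

\subsection{Identified hierarchies}

Let $(D_i)_i$ be the core of the family of diffuse hierarchies. Its members are the hierarchies that are diffuse and express common certainty of diffuseness.

\begin{theorem}\label{thm:one}
The set $D_i$ is residual in $H_i$, and each of its members is identified by the operator $B^\theta$ alone. Moreover, for all $\mu\in H_i$ and all $k$, some member of $D_i$ has the same $k$th-order belief as $\mu$.
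\end{theorem}

\begin{proof}
Since $B^\theta$ cuts a face of size $2$, the set $D_i$ is residual by Proposition~\ref{pro:dif} and Lemma~\ref{lem:cat}(a).

Let $\mu$ be diffuse, and let $C,C'\in\B_i$ be disjoint with $\mu(C)<\mu(C')<\min(\theta,1-\theta)$. The measures of the members of $\B_i$ disjoint from $C\cup C'$ are dense in $[0,1-\mu(C)-\mu(C')]$. So one such member $Z$ satisfies $\mu(Z\cup C)<\theta<\mu(Z\cup C')$. The set
\[
\{\nu:\nu(Z\cup C)<\theta\le\nu(Z\cup C')\}
\]
belongs to $d(\mu)$, and its members satisfy $\nu(C)<\nu(C')$. By Lemma~\ref{lem:sav}, $d(\mu)$ is tight. By Lemma~\ref{lem:tig}, the members of $D_i$ are identified.

In particular, $d$ is injective on each $D_j$. So any atomless measure concentrated on $X\times D_{-i}$ is diffuse and belongs to $D_i$. We use this to construct Borel maps $e_i^k:H_i\times[0,1]\to D_i$ and $\ell_i^k:H_i\to[0,1]$ such that
\[
h^k(e_i^k(\mu,s))=h^k(\mu)\qquad\text{and}\qquad\ell_i^k(e_i^k(\mu,s))=s.
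\]
For $k=0$, use a Borel isomorphism between $[0,1]$ and the uncountable Borel set $D_i$. Given the maps at level $k$, let $e_i^{k+1}(\mu,s)$ be the law of $(x,(e_j^k(t_j,r))_{j\ne i})$, where $(x,t_{-i})$ has law $\mu$, and $r$ is independent and uniform on $[0,(1+s)/2]$. This measure has the same $(k+1)$st-order belief as $\mu$. It is atomless, because $\ell_j^k$ recovers $r$, so it lies in $D_i$. Finally, fix $j\ne i$ and let $\ell_i^{k+1}(\nu)$ be $4\int\ell_j^k(t_j)\,d\nu-1$, truncated to $[0,1]$. This recovers $s$.
\end{proof}

\subsection{Common priors}

A \defin{common prior} is a probability on $X\times H_1\times\dots\times H_n$ under which, for each $i$, the conditional distribution of $(x,t_{-i})$ given $t_i$ is almost surely $t_i$ itself. A \defin{finite model} is a finite set of worlds with a strictly positive probability, in which each world specifies a state and a signal for each agent. Conditioning turns signals into types, so a finite model induces a common prior. The common priors form a compact set in the weak topology, and those induced by finite models are dense in it \cite[Sections III.2 and III.3]{MSZ}.

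We need a simple stability estimate. Suppose two finite models have the same signals, and their joint laws of states and signals are within $\delta$ in $\ell^1$. Then each agent's two posteriors differ by at most $2\delta$ on average. Let $\alpha_k$ be the average distance, in the first model, between the two $k$th-order beliefs of a signal, maximized over agents. Then $\alpha_0=0$ and $\alpha_{k+1}\le2\delta+(n-1)\alpha_k$. So the induced priors are close when $\delta$ is small, however many signals there are.

A finite model is \defin{tie-free} if no posterior gives any set of worlds probability exactly $\theta$. Each tie is a nontrivial homogeneous linear equation in the probabilities of the worlds, so an arbitrarily small perturbation makes a model tie-free.

\begin{lemma}\label{lem:pri}
For every $\eps>0$, every common prior is a limit of priors induced by tie-free finite models in which each agent's hierarchy is $\eps$-diffuse with probability greater than $1-\eps$.
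\end{lemma}

\begin{proof}
It suffices to approximate the prior of a tie-free finite model $\Omega_0$. We give agents $1$ and $2$ additional signals, and make these expressible by changing the state on an event of small probability.

Let $\tau=\min(\theta,1-\theta)$. In tie-free models, the language can say that $i$'s probability of $\phi$ exceeds $\tau$, written $\Diamond_i\phi$, and that it exceeds $1-\tau$, written $\Box_i\phi$. Choose $M\ge3$ with $1/(M-1)<\eps$, and an even $K\ge4$ with
\[
2^{K-2}>(KM+1)|\Omega_0|.
\]
These numbers stay fixed while a third integer $L$ tends to infinity.

\emph{The graph.} Start with a path $v_0,v_1,\dots,v_{2K+2M}$. For $1\le a\le M$, write $(0,a)$ for $v_{2K+2a}$, and call these vertices layer $0$. For $1\le l\le L$, add a layer of vertices $(l,1),\dots,(l,M)$, and join $(l,a)$ to $(l-1,b)$ whenever $a\ne b$. Agent $1$ owns the even path vertices and the even layers, and agent $2$ owns the rest. Each edge thus has one endpoint for each of them.

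Give the edge $v_{m-1}v_m$ weight $(\tau/2)^m$, and put $w=(\tau/2)^{2K+2M+1}/M$. Give the edges between layers $l-1$ and $l$ weight $w_l$, where $w\ge w_1>\dots>w_L\ge w/2$. At $v_m$, for $m\ge1$, the edge to $v_{m-1}$ carries a share of at least $1/(1+\tau)>1-\tau$ of the incident weight. At $(l,a)$, for $1\le l<L$, each edge to layer $l-1$ carries the share
\[
\sigma_l=\frac{w_l}{(M-1)(w_l+w_{l+1})}<\frac1{M-1},
\]
and these edges together carry more than $1/2$. Choose the $w_l$ so that $\tau$ is not an integer multiple of any $\sigma_l$.

\emph{The model.} The worlds are the pairs $(e,\omega)$, where $e$ is an edge drawn in proportion to its weight and $\omega\in\Omega_0$ is drawn independently. Every agent observes her signal at $\omega$. Agents $1$ and $2$ also observe their own endpoints of $e$. Perturb the probabilities to make the model tie-free. We take the perturbation smaller than $1/L$ in $\ell^1$, and small enough to preserve every strict comparison of a posterior probability with $\tau$, $1-\tau$ or $\eps$.

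If $e$ is not on the path, the state at $(e,\omega)$ is the state at $\omega$. On the edge $v_{m-1}v_m$, the state is $s_m\in\{x^0,x^1\}$, where $x^0\ne x^1$ are fixed states. We require $s_1\ne s_2$, $s_K=x^1$, and $s_m=x^0$ for $m>K$. This leaves $2^{K-2}$ choices, among which we now select one.

\emph{Defining one vertex.} Say that a type of agent $1$ \emph{reads} a word $y_1\cdots y_K$ of states if it satisfies
\[
\Box_1(y_1\land\Box_2(y_2\land\Box_1(\cdots\land\Box_2\,y_K)\cdots)).
\]
Two events of probability greater than $1/2$ intersect, so by induction on length a type reads at most one word. The types at $v_m$, for even $m$, read the first $K$ letters of $s_ms_{m-1}\cdots s_1s_1s_1\cdots$ (for $m=0$, of $s_1s_1\cdots$). For $m<K$ this word ends in $s_1s_1$, and for $m>K$ it begins with $x^0$. So, on the path, only the types at $v_K$ read $s_K\cdots s_1$.

The words read in layers $l\ge1$ do not depend on $s_1,\dots,s_K$, since the corresponding edges are more than $K$ steps away. A type in a layer $l>K$ reads the same word, if any, as its signal does in $\Omega_0$. This follows by induction on the length of the word, because no path edge is reached and $\Omega_0$ is tie-free. Layers $1,\dots,K$ contain at most $KM|\Omega_0|$ types. So at most $(KM+1)|\Omega_0|$ words are read off the path. Choose $s_K\cdots s_1$ different from all of them. Then $v_K$ is \emph{definable}: some formula holds for exactly those types of its owner that are at $v_K$.

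\emph{Defining further vertices.} Suppose $v_m$ is definable, where $K\le m<2K+2M$. Applying $\Box$ to its formula defines $v_{m+1}$, since no other neighbor gives $v_m$ probability greater than $1-\tau$. So every $v_m$ with $m\ge K$ is definable, including all of layer $0$.

Now let $1\le l<L$, and suppose the vertices of the earlier layers are definable. Apply $\Diamond$ to the formula for layer $l-1$. The result holds throughout layer $l$, and otherwise only at vertices that are already definable. So layer $l$ is definable as a whole. Choose $r$ with $(r-1)\sigma_l<\tau<r\sigma_l$, so that $1\le r\le M-1$. Given $a\ne a'$, take a set $Z$ of $r$ labels that contains $a'$ but not $a$. The vertex $(l,a)$ has $r$ neighbors in $\{l-1\}\times Z$, while $(l,a')$ has $r-1$. Applying $\Diamond$ to the formula for $\{l-1\}\times Z$ therefore separates these two vertices. So each vertex of layer $l$ is definable.

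\emph{The estimates.} Every type in layers $1,\dots,L-2$ is $\eps$-diffuse, since its neighboring vertices are definable and each has probability below $\eps$. Agents $1$ and $2$ are in these layers with probability $1-O(1/L)$. For any other agent, the vertices of agent $1$ that we have defined, together with one cell for all her remaining vertices, form an expressible partition. Before the perturbation, its cells have posterior probability $O(1/L)$. So for large $L$ all types of the other agents are $\eps$-diffuse.

Without the perturbation and the change of states on the path, the edge would be independent noise, and the model would induce the same prior as $\Omega_0$. These two changes alter the joint law of states and signals by $O(1/L)$. The stability estimate completes the proof.
\end{proof}

\begin{theorem}\label{thm:pri}
For a residual set of common priors, almost every hierarchy of each agent $i$ lies in $D_i$, and is therefore identified by the operator $B^\theta$ alone.
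\end{theorem}

\begin{proof}
We first show, by induction on $k$, that no hierarchy of a tie-free finite model lies on the boundary of a member of $\A_i^k$. Assume this at level $k$ for all agents. Let $\mu\in H_i$ be such a hierarchy, and let $C\in\B_i^k$. The boundary of $C$ is $\mu$-null, so $\nu\mapsto\nu(C)$ is continuous at $\mu$. Since $\mu(C)\ne\theta$, the test $[B^\theta,1_C]$ is constant near $\mu$. This completes the induction. The same continuity shows that if $\mu$ is $\eps$-diffuse, then it lies in the interior $O_i^\eps$ of the set of $\eps$-diffuse hierarchies.

The common priors that give each $O_i^\eps$ probability greater than $1-\eps$ form an open set, which is dense by Lemma~\ref{lem:pri}. Take a prior in the intersection of these sets over $\eps=1,1/2,1/3,\dots$. Under it, almost every hierarchy is diffuse. An event of prior probability one has posterior probability one almost surely. So every stage of (\ref{eq:core}) has probability one, and hence so does $D_i$.
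\end{proof}

\section{Conclusion}\label{sec:con}

With finitely many states and at least two agents, the choice of language matters much less for generic types than it does for particular ones. On a residual set of hierarchies, a countable Borel vocabulary distinguishes everything or nothing. In the canonical model, every semialgebraic vocabulary that is neither silent nor qualitative generically recovers full Harsanyi types. Density of the thresholds, from which Bjorndahl and Halpern obtain a unique belief for every description, can be replaced for generic descriptions by a single threshold in $(0,1)$.

Several questions remain. We have proved the result on common priors only for threshold operators, and we do not know which other modalities admit it. Our results on hierarchies concern the product topology and make no claim about finer ones. Finally, all our modalities are conditions on probabilities, so the questions about knowledge raised in \cite{BH} lie outside this classification.

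\end{document}
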